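# The Price of Focusing on a Group: Tight Bounds for Reweighted Gradient Descent on Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider gradient descent on $k$ groups, with group weights that may change at every step. Common Gradient Descent (CGD), due to Piratla, Netrapalli and Sarawagi, shifts weight towards the group whose gradient helps all groups most. It is guaranteed to find an $\epsilon$-stationary point of the group-average loss in $O(\epsilon^{-4})$ steps, whereas uniform weights need only $O(\epsilon^{-2})$. We determine how much of this gap is forced by focusing on a group.

Call a step $\tau$-focused if some group has weight at least $1/k+\tau$. For Lipschitz and smooth group losses, bounded initial suboptimality, and step sizes at most the inverse smoothness constant, the optimal worst-case number of $\tau$-focused steps is

$$\Theta\Big(\epsilon^{-2}+\min\big\{k\tau^2\epsilon^{-3},\ \sqrt k\,\tau^{3/2}\epsilon^{-3},\ \tau^2\epsilon^{-4}\big\}\Big).$$

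The lower bound holds in dimension $k$, even when the weights are chosen with complete knowledge of the losses. For sufficiently small $\epsilon$, it extends to arbitrary nonnegative step sizes. We also show that the greedy rule from which CGD is derived needs $\Omega(\epsilon^{-4})$ steps on six convex losses in the plane, whatever its step sizes. Visiting the six groups in turn needs only $O(\epsilon^{-3})$.

## 1 Introduction

Methods for training under sub-population shift often work by deciding which group deserves attention at each step. Group-DRO (Sagawa et al., 2020) favors the group with the highest loss. Piratla et al. (2022) favor the group whose gradient reduces the average loss the most. They smooth this greedy rule with multiplicative weights to obtain CGD, and they explain its robustness through the groups on which its weights concentrate.

More concretely, suppose the group losses are $G$-Lipschitz and their average is $L$-smooth and bounded by $B$. Piratla et al. prove that CGD finds an $\epsilon$-stationary point in $O(BLG^2/\epsilon^4)$ iterations. This is the rate of stochastic gradient descent, although CGD sees every group gradient exactly. The rate is easy to improve by freezing the weights at uniform, but doing so removes the purpose of the method. We therefore ask:

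*How fast can a reweighting method converge while it keeps favoring some group?*

We answer this question up to absolute constants, for individually smooth losses and an initial suboptimality of at most $B$.

- **Theorem 1** gives matching upper and lower bounds for every amount of focus and every number of groups, with step sizes at most $1/L$. With constant focus and $k\ge G^2/\epsilon^2$, the optimal rate is exactly of order $BLG^2/\epsilon^4$.
- **Theorem 2** shows that longer steps do not help once $\epsilon$ is small enough.
- **Theorem 3** shows that the greedy common-good rule needs order $BLG^2/\epsilon^4$ steps already with six groups, where the best single-group rule needs order $BLG/\epsilon^3$.

The first two lower bounds do not hide any information from the algorithm. They exhibit losses on which no short sequence of focused steps reaches a stationary point.

## 2 Method

**Problem statement.** A problem consists of losses $\ell_1,\dots,\ell_k:\mathbb R^d\to\mathbb R$, with $k\ge2$, and an initial point $\theta^0$. Let $\mathcal R=\frac1k\sum_i\ell_i$. The class $\mathcal P$ contains the problems, in any dimension, for which

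1. each $\ell_i$ is $G$-Lipschitz;
2. each $\ell_i$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz;
3. $\mathcal R(\theta^0)-\inf\mathcal R\le B$.

Piratla et al. require smoothness only of $\mathcal R$. They also assume $|\mathcal R|\le B$, but their proof uses this only to bound the gap in condition 3.

A *reweighted step* has the form

$$\theta^{t+1}=\theta^t-\eta_t\sum_i\alpha^t_i\nabla\ell_i(\theta^t),\qquad \eta_t\ge0,\quad\alpha^t\in\Delta^{k-1}.\tag{1}$$

For $0<\tau\le1-1/k$, the step is *$\tau$-focused* if $\max_i\alpha_i^t\ge1/k+\tau$. The favored group may change at every step, and the other weights are unrestricted. The largest value of $\tau$ corresponds to training on one group at a time. We count parameter updates, and each update may use all $k$ gradients.

Write $g_i=\nabla\ell_i(\theta)$, $g=\nabla\mathcal R(\theta)$ and $u=\mathbf 1/k$. The *common-good rule* (Piratla et al., 2022, equation 1) trains on a single group $j^*$. Its exact and first-order versions are

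$$j^*\in\arg\min_j\mathcal R(\theta-\eta g_j)\qquad\text{and}\qquad j^*\in\arg\max_j\langle g_j,g\rangle.\tag{2}$$

**Three focused rules.** Our upper bound uses the best of the following rules.

*Rule A: dilute the common-good group.* Use $\alpha=(1-\tau')u+\tau'e_{j^*}$, where $\tau'=k\tau/(k-1)$ and $j^*$ is the first-order choice in (2).

The other two rules work in rounds. A round is given by nonzero vectors $\beta_1,\dots,\beta_J\ge0$ that sum to $u$, together with a scale $h>0$. Its $r$-th step has weights $\beta_r/\|\beta_r\|_1$ and step size $h\|\beta_r\|_1$.

*Rule B: one weakly focused step and two corrections.* For $k\tau\le1/2$, take

$$\beta_1=(1-2k\tau)u+2\tau e_1,\qquad\beta_2=\tau(\mathbf 1-e_1+e_2-e_k),\qquad\beta_3=\tau(\mathbf 1-e_1-e_2+e_k).$$

*Rule C: rotate the focus among a few groups.* For $k\tau>1/2$, let $n=\lceil k\tau\rceil+1\le k$ and take

$$\beta_r=\frac1ke_{\pi(r)}+\frac1{kn}\sum_{i>n}e_i,\qquad r=1,\dots,n.$$

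Here $\pi$ is an ordering of the first $n$ groups. Appendix A specifies $\pi$ and all step sizes.

## 3 Convergence Analysis

**Definition 1.** An *$\epsilon$-FOSP* (first order stationary point) is a point $\theta$ with $\|\nabla\mathcal R(\theta)\|\le\epsilon$.

Throughout, $c$ and $C$ denote positive absolute constants. Define

$$T_\tau=\frac{BL}{\epsilon^2}\left(1+\frac{\tau G}{\epsilon}\min\Big\{k\tau,\ \sqrt{k\tau},\ \frac{\tau G}{\epsilon}\Big\}\right).$$

**Theorem 1.** *Let $k\ge2$, $0<\tau\le1-1/k$ and $0<\epsilon\le c\min\{G,BL/G\}$.*

*(a) One of Rules A–C, selected from these parameters, reaches an $\epsilon$-FOSP of every problem in $\mathcal P$ within $CT_\tau$ steps. All of its steps are $\tau$-focused and have $\eta_t\le1/L$.*

*(b) There is a problem in $\mathcal P$, in dimension $k$, with the following property. Every sequence of steps (1) with $\eta_t\le1/L$ that reaches an $\epsilon$-FOSP either has at least $cT_\tau$ steps, or has at least $c\min\{1,k\tau\}BL/\epsilon^2$ steps that are not $\tau$-focused.*

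Thus $T_\tau$ is the optimal complexity of $\tau$-focused training, and a short unfocused warm-up does not change it. The next result removes the limit on step sizes.

**Theorem 2.** *Let $k\ge2$, $0<\tau\le1-1/k$ and*

$$0<\epsilon\le c\,\min\{1,k\tau\}^6\,\min\Big\{\sqrt{BL},\ \frac{\tau^2G^2}{\sqrt{BL}}\Big\}.$$

*There is a problem in $\mathcal P$, in dimension $k$, on which every sequence of $\tau$-focused steps, with arbitrary $\eta_t\ge0$, needs at least $cT_\tau$ steps to reach an $\epsilon$-FOSP.*

We outline the lower bounds here. Complete proofs are in Appendices A–D.

*Proof outline.* The parameter has two parts. A scalar $z$ must travel a long way down a gentle slope. A vector $x\in\mathbb R^k$ with coordinate sum zero records how much each group has been over-trained. At regular intervals of $z$ we place barriers, which reverse the slope when $\|x\|$ is large.

A long focused step makes one coordinate of $x$ large. Since weights are nonnegative, reweighting can lower that coordinate only at a rate proportional to $1/k$. While this happens, the barrier undoes the progress in $z$. Tracking $\max_ix_i$ turns this observation into the bound for $k\tau\le1$.

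When $k\tau$ is large, we also track the sum of the $p$ largest and $p$ smallest coordinates of $x$, with $p$ as large as $k\tau/4$. Raising any one coordinate by $s$ raises this sum by at least $s-2\|x\|/\sqrt p$. This gives the additional factor $\sqrt p$.

For Theorem 2, a second, coarser family of barriers and an outer cone prevent long steps from jumping over the fine barriers. ∎

## 4 Qualitative Analysis

We now look at three settings in which the bounds behave differently.

### 4.1 Two groups: *focus of order $\sqrt\epsilon$ is free*

For $k=2$, Theorem 1 gives the rate

$$\frac{BL}{\epsilon^2}\Big(1+\frac{\tau^2G}{\epsilon}\Big).$$

A $\tau$-focused step can perturb the gradient by order $\tau G$, so one might expect a slowdown as soon as $\tau$ exceeds $\epsilon/G$. In fact the slowdown begins at $\tau\asymp\sqrt{\epsilon/G}$. Rule B achieves this by correcting each long, weakly focused step with short, strongly focused ones.

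### 4.2 Many groups: *beating $\epsilon^{-4}$ requires giving up focus*

Take $\tau=0.01$ and $k\ge G^2/\epsilon^2$. Theorem 1(b) applies to every way of choosing the weights, including those of CGD and Group-DRO. On the hard problem, each such method with $\eta_t\le1/L$ does one of two things:

- It takes $\Omega(BLG^2/\epsilon^4)$ steps, which matches the guarantee of Piratla et al.
- It takes $\Omega(BL/\epsilon^2)$ steps in which every group has weight below $1/k+0.01$.

The second count is, up to a constant, the entire budget of gradient descent with uniform weights.

### 4.3 Six groups: *the common-good rule is slower than taking turns*

For fixed $k$, single-group training has complexity $\Theta(BLG/\epsilon^3)$, and a fixed cyclic order attains it (Appendix A). The common-good rule does not.

**Theorem 3.** *Let $k=6$ and $0<\epsilon\le c\min\{G,\sqrt{BL}\}$. For each version of rule (2), there is a problem in $\mathcal P$ with convex losses on $\mathbb R^2$ on which the rule needs at least $cBLG^2/\epsilon^4$ steps to reach an $\epsilon$-FOSP. This holds for all step sizes $\eta_t\ge0$ and all ways of breaking ties. With a suitable constant step size, both versions need at most $CBLG^2/\epsilon^4$ steps on every problem in $\mathcal P$.*

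In the example, the average loss is a valley. Four groups move the iterate down the valley and two move it up. The rule prefers the latter two whenever they leave the iterate sufficiently closer to the valley floor, and this cancels almost all progress. Appendix E gives the proof.

## 5 Related Work

**Reweighting by gradient alignment.** Rule (2), CGD and its $O(\epsilon^{-4})$ guarantee are due to Piratla et al. (2022). DoGE (Fan et al., 2024) uses the same form of weight update to choose data mixtures for language models, and its parameter updates with exact gradients have the form (1). Das et al. (2026) show that one-step lookahead can fail on a quadratic data-mixing problem. Our question is instead the number of steps needed to reach stationarity.

**Data ordering.** The closest earlier work concerns the endpoint $\tau=1-1/k$. Mishchenko et al. (2020) prove an $O(k\epsilon^{-2}+\sqrt k\,\epsilon^{-3})$ bound for random reshuffling on smooth nonconvex sums with bounded variance. Mohtashami et al. (2022), Lu et al. (2022) and Koloskova et al. (2024) control convergence through partial sums of gradient errors. Lemma 1 and the ordering in Rule C follow that approach, and the upper bound at this endpoint is not new.

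Components that differ by linear terms are a standard device in shuffling lower bounds (Safran and Shamir, 2020). Rajput et al. (2022) and Cha et al. (2023) prove lower bounds for arbitrary permutations, with constant step sizes and strongly convex or Polyak–Łojasiewicz objectives. Our bounds concern nonconvex stationarity. They allow dense weights, repeated groups and varying step sizes, and they are tight in the amount of focus.

**Oracle lower bounds.** Carmon et al. (2020) establish the $\epsilon^{-2}$ lower bound for exact gradients. Drori and Shamir (2020) and Arjevani et al. (2023) prove $\epsilon^{-4}$ lower bounds for SGD and for stochastic first-order methods, respectively. In those two results the algorithm cannot choose its gradient errors. In our setting it chooses them with full information.

## 6 Conclusion

We determined the worst-case cost of keeping a reweighted gradient method focused on a group. For fixed $k$ and $\tau$, the optimal exponent of $1/\epsilon$ is three. For fixed $\tau$ and sufficiently many groups, it is four. The greedy common-good rule has exponent four already with six groups.

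**Limitations and future work.** We do not claim that CGD with multiplicative weights always needs $\epsilon^{-4}$ steps, since its weights may stay near uniform. Our hard average losses are bounded below but not above. Momentum, stored gradients and output points other than the iterates fall outside our model. Finally, we study stationarity of the average training loss. It remains open how much focus is needed to improve worst-group test error.

# Appendix

## A Proof of Theorem 1(a)

Let $\theta$ be a point with $\|g\|>\epsilon$.

**Rule A.** The favored group has weight exactly $1/k+\tau$. Since $\tau'\le2\tau$, the direction $v=(1-\tau')g+\tau'g_{j^*}$ satisfies

$$\langle g,v\rangle\ge\|g\|^2,\qquad\|v\|\le(1+2\tau G/\epsilon)\|g\|.$$

Take $\eta=L^{-1}(1+2\tau G/\epsilon)^{-2}$. By smoothness, $\mathcal R$ decreases by at least $\eta\epsilon^2/2$. The number of steps is therefore at most

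$$\frac{2BL}{\epsilon^2}\Big(1+\frac{2\tau G}{\epsilon}\Big)^2.\tag{3}$$

For a round starting at $\theta$, put $w_r=\|\beta_r\|_1$ and $S_r=\sum_{s<r}\sum_i\beta_{s,i}(g_i-g)$. Note that $\sum_rw_r=1$ and $S_{J+1}=0$.

**Lemma 1.** *Suppose every round has $J$ steps and satisfies $\sum_rw_r\|S_r\|\le\sigma$. With $h=1/(4L(1+\sigma/\epsilon))$, an $\epsilon$-FOSP is reached within $9J(1+\sigma/\epsilon)BL/\epsilon^2$ steps.*

*Proof.* Let $\theta_1=\theta,\dots,\theta_{J+1}$ be the iterates of a round, and let $\Delta=\sum_{r\le J}w_r\|\theta_r-\theta\|$. Smoothness of the $\ell_i$ gives

$$\Big\|\theta_r-\theta+hS_r+h\sum_{s<r}w_s\,g\Big\|\le hL\Delta\qquad(1\le r\le J+1).$$

Averaging with weights $w_r$ yields $\Delta\le h(\sigma+\|g\|)+hL\Delta$. Since $hL\le1/4$ and $\|g\|>\epsilon$, we get $L\Delta\le\|g\|/3$. Hence $\theta_{J+1}=\theta-h(g+e)$ with $\|e\|\le\|g\|/3$, and

$$\mathcal R(\theta)-\mathcal R(\theta_{J+1})\ge\Big(\frac23-\frac29\Big)h\|g\|^2\ge\frac{\epsilon^2}{9L(1+\sigma/\epsilon)}.$$

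The total decrease over all rounds is at most $B$. ∎

**Rule B.** In the first step, group 1 has weight

$$\frac{1/k}{1-2(k-1)\tau}\ge\frac1k+\tau.$$

In the other two steps, the largest weight is at least $2/k\ge1/k+\tau$. Moreover,

$$S_1=0,\qquad S_2=2\tau(g_1-g),\qquad S_3=\tau(g_1-g+g_2-g_k),\qquad w_2=w_3=(k-1)\tau.$$

Lemma 1 applies with $J=3$ and $\sigma=8k\tau^2G$. The number of steps is

$$O\Big(\frac{BL}{\epsilon^2}\Big(1+\frac{k\tau^2G}{\epsilon}\Big)\Big).\tag{4}$$

**Rule C.** Here $w_r=1/n$, so the favored group has weight $n/k\ge1/k+\tau$. Let $\bar g$ be the mean of $g_1,\dots,g_n$. The increments of $S_r$ are the vectors $(g_{\pi(r)}-\bar g)/k$. They sum to zero, and their squared norms sum to at most $nG^2/k^2$.

Choose each $\pi(r)$ so that the increment has nonpositive inner product with $S_r$. This is possible because the unused increments sum to $-S_r$. It ensures $\|S_r\|\le\sqrt n\,G/k$ for all $r$. Since $n\le5k\tau$, Lemma 1 bounds the number of steps by

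$$O\Big(\frac{BL}{\epsilon^2}\Big(k\tau+\frac{\tau G}{\epsilon}\sqrt{k\tau}\Big)\Big).\tag{5}$$

If the minimum in $T_\tau$ equals $\tau G/\epsilon$, use (3). Otherwise use (4) when $k\tau\le1/2$, and (5) when $k\tau>1/2$. In the last case,

$$\sqrt{k\tau/2}\le\min\{k\tau,\sqrt{k\tau}\}\le\tau G/\epsilon,$$

so (5) is also $O(T_\tau)$. ∎

For a fixed cyclic order, take $\beta_r=e_r/k$. Lemma 1 applies with $\sigma=2G$ and gives $O(kBLG/\epsilon^3)$ steps when $\epsilon\le G$.

## B Tools for the Lower Bounds

### B.1 Normalization

We use two sufficiently large absolute constants: first $C_0\ge1$ is fixed, and then $C_1$. Set

$$M=\frac G{6\epsilon},\qquad N=\frac{BL}{18C_0\epsilon^2},\qquad\gamma=\tau M,\qquad K=\max\Big\{1,\frac1{k\tau}\Big\}.$$

Then $M/k\le K\gamma$, and

$$T_\tau\asymp N\big(1+\gamma\min\{k\tau,\sqrt{k\tau},\gamma\}\big).$$

Let $V=\{x\in\mathbb R^k:\sum_ix_i=0\}$, and write $\rho=\|x\|$. On the $k$-dimensional space $V\times\mathbb R$, we construct functions $F(x,z)\ge0$ with initial value at most $2N$ such that

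$$F\text{ is }C_0\text{-smooth},\qquad\|\nabla F\|\le\gamma/2,\qquad\nabla_xF=\lambda x\ \text{ with }\ 0\le\lambda=\lambda(x,z)\le C_0.\tag{H}$$

The functions $f_i=F-Mx_i$ are $2M$-Lipschitz and have average $F$. Consequently, the losses

$$\ell_i(\theta)=\frac{9C_0\epsilon^2}{L}\,f_i\Big(\frac{L\theta}{3C_0\epsilon}\Big)$$

define a problem in $\mathcal P$. Its $\epsilon$-FOSPs correspond to points with $\|\nabla F\|\le1/3$.

In normalized coordinates, step (1) becomes

$$x'=(1-\eta\lambda)x+\eta M(\alpha-u),\qquad z'=z-\eta\,\partial_zF,\tag{6}$$

where $\eta=L\eta_t/C_0$. In particular, $\eta_t\le1/L$ implies $\eta\le1$.

Let $m(x)=\max_ix_i$, so that $0\le m(x)\le\rho$ on $V$. Using $\alpha\ge0$ and $\lambda\rho\le\gamma/2$ in (6), we obtain

$$m(x')\ge m(x)-2K\gamma\eta\qquad\text{for every step},\tag{7}$$

$$m(x')\ge\gamma\eta/2-\rho\qquad\text{for every }\tau\text{-focused step}.\tag{8}$$

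For (8), consider the coordinate of the favored group.

### B.2 Progress inside a barrier is slow

Put $A_0=13K$ and $r=3A_0$. Call a point *near* if $\rho\le r$ and $\partial_zF\le1$. Call it *repelled* if $\partial_zF\le-12K$.

**Lemma 2.** *Assume (H) and $\gamma\ge C_1K$. There is a number $\delta>0$ with $N/\delta=\Omega(T_\tau)$ such that the following holds. If every step between times $s$ and $t$ is $\tau$-focused and starts at a near or repelled point, then*

$$z^s-z^t\le\frac{4m(x^t)}\gamma+1+(t-s)\delta.$$

*Proof.* Let $D=\gamma/(16C_0)$. We choose an integer $p\ge1$, set $\omega=2r/\sqrt p$, and construct a function $\psi$ on $V$ with three properties:

- (i) $-D\le\psi(x)\le D+m(x)$.
- (ii) Every step satisfies $\psi(x')\ge\psi(x)-3K\gamma\eta$.
- (iii) Every $\tau$-focused step from a near point satisfies $\psi(x')\ge\psi(x)+\gamma\eta/4-\omega$.

Given these, the potential $z+4\psi(x)/\gamma$ does not decrease in a step from a repelled point. In a focused step from a near point, it decreases by at most $\delta:=4\omega/\gamma$. Summing over the steps and using (i) with $8D/\gamma\le1$ proves the stated inequality.

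*Case 1: $k\tau<4$.* Take $p=1$ and $\psi=m$. Properties (i)–(iii) follow from (7), (8) and $0\le m\le\rho$.

*Case 2: $k\tau\ge4$.* Now $K=1$ and $r=39$. Take

$$p=\Big\lfloor\min\Big\{\frac{k\tau}4,\ \Big(\frac D{4r}\Big)^2\Big\}\Big\rfloor.$$

For large $C_1$ we have $p\ge1$. Also $2p<k$ and $D\ge4r\sqrt p$.

For $x\in\mathbb R^k$, let $\phi(x)$ be the sum of its $p$ largest and $p$ smallest coordinates. This function is positively homogeneous and nondecreasing in each coordinate. It is $\sqrt{2p}$-Lipschitz, because sorting is nonexpansive. It also satisfies $\phi(x+a\mathbf 1)=\phi(x)+2pa$.

We claim that

$$\phi(x+ae_j)\ge\phi(x)+a-2\|x\|/\sqrt p\qquad(a\ge0).\tag{9}$$

Write $x_{(1)}\le\dots\le x_{(k)}$ for the sorted coordinates. After one coordinate is raised, the $i$-th smallest is at most $x_{(i+1)}$ for each $i<k$. The sum of the middle $k-2p$ coordinates therefore rises by at most

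$$x_{(k-p+1)}-x_{(p+1)}\le2\|x\|/\sqrt p.$$

The sum of all coordinates rises by $a$, which proves (9).

Since $2p/k\le\tau/2$, monotonicity and (9) give

$$\phi(x+\eta M(\alpha-u))\ge\phi(x)-\gamma\eta/2\qquad\text{for every }\alpha,\tag{10}$$

$$\phi(x+\eta M(\alpha-u))\ge\phi(x)+\gamma\eta/2-2\rho/\sqrt p\qquad\text{for }\tau\text{-focused }\alpha.\tag{11}$$

Let $[a]_D$ denote the projection of $a$ onto $[-D,D]$, and define

$$\psi(x)=[\phi(x)]_D+(m(x)-r)_+.$$

Property (i) is immediate.

For (ii), first replace $x$ by $(1-\eta\lambda)x$. This changes $[\phi]_D$ by at most $2D\eta\lambda\le\gamma\eta/8$. The bound follows from homogeneity if $\eta\lambda\le1$, and from $|[\phi]_D|\le D$ otherwise. By (10), adding $\eta M(\alpha-u)$ then lowers $[\phi]_D$ by at most $\gamma\eta/2$. By (7), the whole step lowers $(m-r)_+$ by at most $2K\gamma\eta$. These three losses sum to at most $3K\gamma\eta$.

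For (iii), note that a near point has $|\phi(x)|\le\sqrt{2p}\,r\le D/2$ and $\psi(x)=\phi(x)$. The term $-\eta\lambda x$ in (6) changes $\phi$ by at most $\sqrt{2p}\,C_0r\eta\le\gamma\eta/32$. Thus (11) gives

$$\phi(x')\ge\phi(x)+\gamma\eta/4-\omega.$$

If $\gamma\eta/4\le D/2$, the right side is at most $D$, and (iii) follows. Otherwise $[\phi(x')]_D\ge\phi(x)+D/2-\omega$, while (8) gives $(m(x')-r)_+\ge\gamma\eta/2-2r$. Since $D/2\ge2r$, adding these inequalities proves (iii).

Finally, in both cases,

$$\frac N\delta\asymp\frac{N\gamma\sqrt p}K,\qquad\frac{\gamma\sqrt p}K\ge1,\qquad\frac{\sqrt p}K=\Omega\big(\min\{k\tau,\sqrt{k\tau},\gamma\}\big).$$

Hence $N/\delta=\Omega(T_\tau)$. ∎

### B.3 Building and crossing barriers

For $W>0$ and $i\in\mathbb Z$, call $W[12i,12i+5]$ a *$W$-barrier*, and call its subinterval $W[12i+1,12i+4)$ a *$W$-window*.

Fix a smooth nondecreasing function $b$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Fix a smooth $12$-periodic function $q\ge0$ with $|q'|\le1$ and $q'=-1$ on $[0,5]$. For $W\ge A\ge1$, define

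$$U_{A,W}(x,z)=AW\,b\Big(\frac\rho{\sqrt{AW}}\Big)\,q\Big(\frac zW\Big).$$

Differentiation gives the following properties, with constants independent of $k$, $A$ and $W$.

- $U_{A,W}$ is nonnegative and vanishes for $\rho\le1$. Its $x$-gradient is a nonnegative multiple of $x$.
- $\|\nabla U_{A,W}\|=O(\sqrt{AW})$ and $|\partial_zU_{A,W}|\le A$.
- Its Hessian blocks have norms $O(1)$, $O(\sqrt{A/W})$ and $O(A/W)$, so it is $O(1)$-smooth.
- If $z$ lies in a $W$-barrier, then $\partial_zU_{A,W}\le0$. If also $\rho\ge2\sqrt{AW}$, then $\partial_zU_{A,W}=-A$.

We also use the convex functions $H$ on $[0,\infty)$ and $Q$ on $\mathbb R$ given by

$$H'(\rho)=\min\{\rho,1\},\qquad Q'(z)=\min\{(z+1)_+,1\},\qquad H(0)=Q(-1)=0.$$

**Lemma 3.** *Suppose a finite real sequence falls by at most $W$ per step, and its first term exceeds its last by $\Lambda\ge30W$. Then there are at least $\Lambda/(24W)$ disjoint time intervals, on each of which the sequence stays in one $W$-window and has a net fall of at least $W$.*

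*Proof.* At least $(\Lambda/W-3)/12-1\ge\Lambda/(24W)$ windows lie strictly between the first and last terms. Let $[a,a+3W)$ be one of them. Let $t+1$ be the first time at which the sequence is below $a$, and let $s-1$ be the last earlier time at which it is at least $a+3W$.

On $[s,t]$ the sequence stays in the window. It starts at or above $a+2W$ and ends below $a+W$. Different windows give disjoint time intervals. ∎

## C Proof of Theorem 1(b)

The assumption on $\epsilon$ gives $N\ge M\ge1$. Start at $(x,z)=(0,N)$.

If $\gamma<C_1K$, then $T_\tau=O(N)$. In this case take $f_i=Q(z)$ for every group, with the same rescaling. Each step lowers $z$ by at most $1$, and an $\epsilon$-FOSP has $z<0$. At least $N$ steps are needed.

Now suppose $\gamma\ge C_1K$, and take

$$F=Q(z)+H(\rho)+U_{A_0,2A_0}(x,z).$$

This function is nonnegative and $O(1)$-smooth. It has gradient norm $O(K)$ and initial value $N+1/2$. Thus (H) holds for suitable $C_0$ and $C_1$.

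If $\rho\ge1$, then $\|\nabla_xF\|\ge1$. If $\rho<1$ and $z\ge0$, then $\partial_zF=1$. Every $\epsilon$-FOSP therefore has $z<0$.

Since $\eta\le1$ and $\partial_zF\le2A_0$, the coordinate $z$ falls by at most $2A_0$ per step. Also $N\ge\gamma\ge60A_0$. Lemma 3 gives at least $N/(48A_0)$ disjoint intervals on which $z$ stays in a $2A_0$-barrier and falls by at least $2A_0$. If there are at most $N/(96A_0)$ unfocused steps, then at least $N/(96A_0)$ of these intervals contain only focused steps.

Let $[s,t]$ be such an interval. In a barrier, $\partial_zF\le1$. If also $\rho>r$, then $\partial_zF\le1-A_0\le-12K$. So every point of the interval is near or repelled.

Steps from repelled points do not lower $z$. There is therefore a last time $t'\in[s,t)$ at which the point is near, and

$$z^{t'}\le z^{t'+1}+1\le z^t+1,\qquad\frac{4m(x^{t'})}\gamma\le\frac{4r}\gamma\le1.$$

Lemma 2 on $[s,t']$ gives $2A_0-1\le2+(t'-s)\delta$. The interval thus contains at least $A_0/\delta$ steps. Summing over the intervals gives at least $N/(96\delta)=\Omega(T_\tau)$ steps. ∎

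## D Proof of Theorem 2

**Construction.** Put

$$W=N^{1/2},\qquad\nu=N^{1/4},\qquad A_1=10KA_0,\qquad A_2=10KA_1.$$

For any prescribed absolute constant $C_2$, a small enough $c$ in the theorem ensures

$$W\ge C_2K^3,\qquad\gamma\ge C_2K^3\nu.\tag{12}$$

We take $C_2$ large enough for all uses of (12) below. In particular, $\gamma\ge C_1K$.

Let $\chi(a)=NH(a/N)+N/2$. Then $\chi(a)\ge a$, with equality for $a\ge N$. Define

$$E=2A_2\Big(\chi\big(\sqrt{z^2+\nu^2\rho^2}\big)-z\Big),\qquad F=z+H(\rho)+U_{A_0,2A_0}+U_{A_1,W}+E.$$

Start at $(0,2N)$, where $F=2N$. We have $F\ge z+2A_2(|z|-z)\ge0$.

The function $E$ has smoothness constant at most $2A_2\nu^2/N\le1$ and gradient norm at most $4A_2\nu$. Its $x$-gradient is a nonnegative multiple of $x$. Hence $F$ is $O(1)$-smooth with gradient norm $O(K^3\nu)$, and (12) gives (H). Moreover,

$$\partial_zE=2A_2\Big(\frac z{\max\{N,\sqrt{z^2+\nu^2\rho^2}\}}-1\Big)\le0,$$

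and $\partial_zE\le-A_2$ whenever $\nu\rho\ge2z$.

If $\rho\ge1$, then $\|\nabla_xF\|\ge1$. If $\rho<1$ and $z\ge N$, then $\partial_zF\ge1-A_2\nu^2/N^2\ge1/2$. Every $\epsilon$-FOSP therefore has $\rho<1$ and $z<N$.

**Two potentials.** For $j=1,2$, let

$$\mu_j=4A_{j-1}/\gamma,\qquad Y_j=z+\mu_jm(x).$$

Then $z\le z+4m(x)/\gamma\le Y_1\le Y_2$.

Call a point *$j$-blocked* if $\partial_zF\le-8KA_{j-1}$. A 2-blocked point is 1-blocked, and a 1-blocked point is repelled. By (7), a step from a $j$-blocked point does not lower $Y_j$. By (8), a focused step of any size from a point with $\partial_zF\le2A_{j-1}$ satisfies

$$Y_j'\ge z-\mu_j\rho\ge Y_j-2\mu_j\rho.\tag{13}$$

**Crossing the coarse barriers.** We have $\partial_zF\le2A_1+\partial_zE\le2A_1$ everywhere. A point that is not 2-blocked must therefore have $\nu\rho<2z$. At such a point, (12) gives

$$2\mu_2\rho\le\frac{16A_1z}{\gamma\nu}\le\frac{Y_2}{4W}.\tag{14}$$

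By (13), a step from this point has $Y_2'\ge(1-\frac1{4W})Y_2$. It follows that $\min\{Y_2,2N\}$ falls by at most $W/2$ in every step. This sequence starts at $2N$ and is below $N+\mu_2\le3N/2$ at an $\epsilon$-FOSP.

Lemma 3 gives at least $N/(48W)$ disjoint intervals on which $Y_2$ stays in a $W$-window below $2N$ and falls by at least $W$. Fix one of them. By (14), each of its points that is not 2-blocked has $Y_2-W/2\le z\le Y_2$, so its $z$ lies in a $W$-barrier.

Advance the start of the interval to its first point that is not 2-blocked. Such a point exists because $Y_2$ falls, and advancing does not reduce the net fall of $Y_2$. At the new start $Y_1\ge Y_2-W/2$, and at the end $Y_1\le Y_2$. Thus $Y_1$ falls by at least $W/2$ on this interval.

**Crossing the fine barriers.** Consider a point of the interval that is not 1-blocked. It is not 2-blocked, so $z$ lies in a $W$-barrier, and hence $\partial_zF\le2A_0$. It also has $\rho<2\sqrt{A_1W}$, since otherwise $\partial_zF\le2A_0-A_1\le-8KA_0$. By (12), this implies $2\mu_1\rho\le1$.

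By (13), $Y_1$ therefore falls by at most $1$ per step throughout the interval. Lemma 3, with width $2A_0$, gives at least $W/(96A_0)$ disjoint subintervals on which $Y_1$ stays in a $2A_0$-window and falls by at least $2A_0$.

On such a subinterval, a point that is not 1-blocked has $Y_1-1\le z\le Y_1$. Its $z$ lies in both a $2A_0$-barrier and a $W$-barrier, so the point is near or repelled. Every 1-blocked point is repelled as well. Lemma 2 therefore applies.

Let $s$ be the first time in the subinterval at which the point is not 1-blocked, and let $t$ be the end of the subinterval. Then

$$2A_0-1\le Y_1^s-1-Y_1^t\le z^s-z^t-\frac{4m(x^t)}\gamma\le1+(t-s)\delta.$$

Each subinterval thus contains at least $A_0/\delta$ steps. The total is at least

$$\frac N{48W}\cdot\frac W{96A_0}\cdot\frac{A_0}\delta=\Omega(T_\tau).\qquad∎$$

## E Proof of Theorem 3

For the upper bound, Rule A with $\tau=1-1/k$ is the first-order rule, so (3) applies. At the same point and step size, the exact rule decreases $\mathcal R$ at least as much. It therefore obeys the same bound.

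For the lower bound, redefine $M=G/(10\epsilon)>30$ and $N=BL/(8\epsilon^2)\ge2$. On $\mathbb R^2$, let

$$F(x,z)=H(|x|)+Q(z),\qquad f_i=F+\langle v_i,(x,z)\rangle.$$

There are four *downhill* groups, two for each of the vectors $v_i=(\pm aM,5)$. There are two *uphill* groups, with $v_i=(\pm a'M,-10)$. The numbers $a,a'\in\{3,4\}$ are chosen below.

The $f_i$ are convex, $1$-smooth and $5M$-Lipschitz, and their average is $F$. Start at $(0,N)$. The losses $\ell_i(\theta)=(4\epsilon^2/L)f_i(L\theta/(2\epsilon))$ then define a problem in $\mathcal P$, and every $\epsilon$-FOSP has $|x|<1$ and $z<0$.

In normalized coordinates, a downhill step has $z'\ge z-6\eta$, and an uphill step has $z'\ge z+9\eta$. For each version of the rule we give a potential that starts at $N$, is below $1$ at every $\epsilon$-FOSP, and falls by $O(M^{-2})$ per step. This proves the lower bound $\Omega(NM^2)=\Omega(BLG^2/\epsilon^4)$.

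**First-order rule.** Take $(a,a')=(3,4)$ and

$$\Phi=z+\mu|x|,\qquad\mu=\frac6{3M-1}.$$

An uphill step changes $\Phi$ by at least $9\eta-\mu(4M+1)\eta\ge0$.

The rule maximizes $\langle v_i,\nabla F\rangle$. It can select a downhill group only if

$$3M|\partial_xF|+5Q'(z)\ge4M|\partial_xF|-10Q'(z),$$

which forces $|x|\le15/M$. A downhill step has $|x'|\ge(3M-1)\eta-|x|$. It therefore lowers $\Phi$ by at most $2\mu|x|\le90/M^2$.

**Exact rule.** Take $(a,a')=(4,3)$ and

$$\Phi=z-\mu|x|,\qquad\mu=\frac9{3M+1}.$$

An uphill step changes $\Phi$ by at least $9\eta-\mu(3M+1)\eta=0$.

Suppose a downhill group is selected with $\eta>0$. Put $s=M\eta$ and $y=|x-\eta\,\partial_xF|\le|x|+\eta$. The rule chooses the better sign, so $|x'|=|y-4s|$.

If $y\ge13s/4$, then $|x'|\le y-5s/2$. The potential changes by at least

$$\big(\mu(5M/2-1)-6\big)\eta\ge0.$$

If $y<13s/4$, put $w=|x'|=4s-y>3s/4$. The better uphill group would lead to a point whose first coordinate has absolute value $|s-w|\le w-s/2$, and whose second coordinate is $z'+15\eta$. Since the downhill group was selected and $Q$ is $1$-Lipschitz,

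$$15\eta\ge H(w)-H(w-s/2)\ge\frac s2\min\{1,s/4\}.$$

As $M>30$, this forces $\eta\le120/M^2$. The step lowers $\Phi$ by at most

$$6\eta+\mu(4M+1)\eta\le18\eta\le\frac{2160}{M^2}.\qquad∎$$
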